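# GUARANTEED TREE BOUNDS WITH THE OPTIMAL CONVERGENCE EXPONENT FOR CONVEX MULTISTAGE RISK-AVERSE PROGRAMS WITH BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage programs whose cost is jointly convex in the decisions and in a scenario process with $T$ stages and values in $[0,1]^m$. For every such process we construct two finite trees whose optimal values enclose the true one. No correction term is needed, and the same trees serve all these costs and all risk functionals that are monotone in increasing convex order. For Lipschitz costs and risk functionals, these bounds are as accurate in the worst case as the best cost-independent approximating tree, up to a factor $2$ in the error and $3^{mT}$ in the number of scenarios. If, moreover, the transition laws depend on the past with smoothness $s\in[1,2]$ in a transport sense, then $N$ scenarios give a gap $O(N^{-r})$, where $1/r=m(T-1)/s+m/2$. Neither differentiable costs nor densities are required. Among cost-independent trees this rate is optimal over the smoothness class, up to a logarithmic factor when $m=1$ and $s<2$.

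**Key words.** guaranteed bounds, scenario trees, convex order, weak optimal transport, risk measures, multistage stochastic programs

**AMS subject classifications.** 90C15, 60E15, 49Q22

## 1. Introduction

We study the risk-averse program

$$
v(P):=\inf\{\mathcal R[Q(x,\xi)]:\ x=(x_0,\dots,x_T)\text{ integrable},\ x_t\lhd\mathcal F_t\}.\tag{1.1}
$$

The scenario process $\xi=(\xi_1,\dots,\xi_T)$ has law $P$ on $\Xi=B^T$, where $B=[0,1]^m$. Histories are written $\xi^t=(\xi_1,\dots,\xi_t)$. The decision $x_t\in\mathbb R^{d_t}$ must be measurable with respect to $\mathcal F_t=\sigma(\xi^t)$, and we call such an $x$ a *policy*. The $\ell_1$ norm is denoted by $\|\cdot\|$, and the Euclidean norm and its operator norm by $|\cdot|$.

A *cost* is a proper, lower semicontinuous, jointly convex function $Q(x,z)$, $z\in\Xi$. Constraints enter through the value $+\infty$. The cost is *$L$-Lipschitz* if $Q(x,z')\le Q(x,z)+L\|z-z'\|$ for all $x,z,z'$.

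A *risk functional* assigns a value in $(-\infty,\infty]$ to each integrable random variable, so that $\mathcal R(Y)\le\mathcal R(Y')$ whenever $\mathbb Eu(Y)\le\mathbb Eu(Y')$ for all nondecreasing convex $u$. It is *$\Lambda$-Lipschitz* if $\mathcal R(Y)\le\mathcal R(Y')+\Lambda\mathbb E|Y-Y'|$. The average value-at-risk $AV@R_\alpha$ is an example, with $\Lambda=1/(1-\alpha)$. Since $Q$ has an affine minorant, only the positive part of $Q(x,\xi)$ can fail to be integrable. In that case the objective is set to $+\infty$.

To treat trees in the same notation, we define a *scenario model* $(K,\xi)$. It consists of an information process $K=(K_1,\dots,K_T)$ with values in standard Borel spaces, and data $\xi_t\in B$ that are Borel functions of $K^t$. Its value is (1.1) with $\mathcal F_t=\sigma(K^t)$. A distribution on $\Xi$ is the model with $K=\xi$. A *tree with $N$ scenarios* is a model in which $K$ takes $N$ values. Thus decisions are attached to nodes, as usual, and distinct nodes may carry equal data.

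**Definition 1.1.** A pair of trees $(\underline P,\overline P)$ is a *bracket of width $\varepsilon$* for $P$ if

$$
v(\underline P)\le v(P)\le v(\overline P)\tag{1.2}
$$

for every cost and every risk functional, and if

$$
v(\overline P)\le v(\underline P)+\Lambda L\varepsilon\tag{1.3}
$$

whenever these are $L$-Lipschitz and $\Lambda$-Lipschitz, respectively.

Our aim is to find how narrow a bracket with $N$ scenarios can be.

**Review of earlier work.** A recent account of guaranteed bounds is given in [14]. We discuss the results closest to ours.

*Two-stage programs.* The classical bounds move mass to the barycenters or to the vertices of a partition. For integrands with Lipschitz gradient, primal and dual quantization with $n$ points have error $O(n^{-2/m})$; see [16]. For nonsmooth convex integrands this order is known for Lebesgue measure on a cube [8], and for optimal quantizers of regular densities on the line [12].

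*Multistage programs.* Barycentric trees go back to Frauendorfer [5]. Kuhn [9] extended them by correction terms to certain nonconvex dependences on the data. In [10, 11] the process and its discretization are placed on one probability space, and policies are transferred by conditional expectation. We use that idea throughout.

For general dependence, Maggioni and Pflug [13] construct an upper tree. Their main result, Proposition 3.5, states a lower bound with a subgradient correction. Example 1 below shows that this correction is not sufficient in general. Their gap estimate [13, Proposition 5.1] has order $N^{-1/(mT)}$ on uniform grids for nonsmooth Lipschitz costs.

The nested distance also gives order $N^{-1/(mT)}$ for quantized trees under Lipschitz transition kernels; see Pflug and Pichler [17, Proposition 1.13]. That estimate does not require convexity in $\xi$, and its trees are not one-sided bounds. The probabilistic guarantee for sampled trees in [17, Theorem 2.2] requires still larger branching.

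**What is new.** We remove the correction term for all processes, compare the resulting bounds with the best approximating trees, and determine the convergence exponent under the following condition on the transition kernels $P_t(\cdot|a)$, $a\in B^{t-1}$.

**Definition 1.2.** Let $1\le s\le2$ and $H>0$. We write $P\in\mathcal P_s(H)$ if, for $t=2,\dots,T$, there are Borel kernels $\Gamma_t(\cdot|a,b,y)$ and Borel matrix functions $J_t(a,y)$ with $|J_t|\le H$ such that the following holds for all $a,b\in B^{t-1}$. If $Y\sim P_t(\cdot|a)$ and $Y'$ is drawn from $\Gamma_t(\cdot|a,b,Y)$, then $Y'\sim P_t(\cdot|b)$ and

$$
(\mathbb E|Y'-Y|^s)^{1/s}\le H|b-a|,\tag{1.4}
$$

$$
\mathbb E\big|\mathbb E[Y'|Y]-Y-J_t(a,Y)(b-a)\big|\le H|b-a|^s.\tag{1.5}
$$

For $s=1$ this is the usual Lipschitz condition in the Wasserstein distance $W_1$. The case $s=2$ includes nonlinear time series that are twice boundedly differentiable in the past, with arbitrary independent innovations (Example 2). The conditional laws may be singular or have atoms. For $T=1$ the condition is empty.

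Let $g_N(P)$ be the infimum of the widths of brackets for $P$ whose two trees have at most $N$ scenarios each. As a benchmark, we use approximation without any order requirement. Let $\mathcal Q$ consist of the $1$-Lipschitz costs that are finite and continuous on $\mathbb X\times\Xi$ and infinite elsewhere, for some compact convex $\mathbb X$ of arbitrary dimension. Writing $v_Q$ for the value with cost $Q$ and $\mathcal R=\mathbb E$, put

$$
\operatorname{err}(P,\tilde P)=\sup_{Q\in\mathcal Q}|v_Q(P)-v_Q(\tilde P)|,
\qquad e_N(P)=\inf_{\tilde P}\operatorname{err}(P,\tilde P),
$$

where $\tilde P$ ranges over trees with at most $N$ scenarios.

**Theorem 1.3.** *Let $1\le s\le 2$ and $H>0$, and define $r$ by*

$$
\frac1r=\frac{m(T-1)}s+\frac m2 .
$$

(i) *For every distribution $P$ on $\Xi$,*

$$
e_N(P)\le g_N(P),\qquad g_{3^{mT}N}(P)\le2e_N(P),\qquad \lim_{N\to\infty}g_N(P)=0.
$$

(ii) *There is $C=C(m,T,H)$ such that $g_N(P)\le CN^{-r}$ for all $P\in\mathcal P_s(H)$ and all $N\ge(2\cdot3^m)^T$.*

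(iii) *If $P$ is not singular with respect to Lebesgue measure, then $e_N(P)\ge c_PN^{-2/(mT)}$ for some $c_P>0$. Moreover, there is $c=c(m,T,s,H)>0$ such that, for all large $N$,*

$$
\sup_{P\in\mathcal P_s(H)}e_N(P)\ge
\begin{cases}
cN^{-r}&\text{if } m\ge2,\text{ or } s=2,\text{ or } T=1,\\
cN^{-r}/\ln N&\text{otherwise.}
\end{cases}
$$

The first-order estimates above use $O(\varepsilon^{-mT})$ scenarios for accuracy $\varepsilon$. Part (ii) needs $O(\varepsilon^{-m(T-1/2)})$ for Lipschitz kernels and $O(\varepsilon^{-mT/2})$ for $s=2$. Its constant does not depend on the dimension of the decisions.

*Remark.* Part (iii) concerns trees that serve all costs at once. A tree designed for one cost may be smaller. The theorem bounds the size of the trees, not the work needed to compute them.

Section 2 treats a single random vector. Section 3 turns approximating trees into bounds and proves (i). Sections 4 and 5 prove (ii) and (iii). Section 6 applies the result to the production problem of [13], and section 7 concludes.

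## 2. Approximating two-stage problems to second order

We represent a distribution as the image of a fixed density under the gradient of a convex potential, and then replace the potential by a polyhedral one.

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^m$, and let $\rho$ be the probability density proportional to $(1-|z|)_+$. Since $\int(1-|z|)_+dz=\operatorname{vol}(\mathbb B)/(m+1)$, we have $\int|\nabla\rho|=m+1$. The following lemma is an analytic counterpart of the monotonicity of mixed volumes.

**Lemma 2.1.** *Let $f,\varphi,\psi:\mathbb R^m\to\mathbb R$ be convex, with $f$ $1$-Lipschitz for $|\cdot|$. Put $\delta=\max_{\mathbb B}(\varphi-\psi)-\min_{\mathbb B}(\varphi-\psi)$. Then*

$$
\Big|\int\big(f(\nabla\varphi)-f(\nabla\psi)\big)\rho\,dz\Big|\le(m+1)\delta .
$$

*Proof.* Suppose first that the three functions are smooth. Add a constant to $\psi$ so that $u=\varphi-\psi$ takes values in $[0,\delta]$ on $\mathbb B$. The field $F=\nabla f(\nabla\varphi)$ satisfies $|F|\le1$ and

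$$
\operatorname{div}F=\operatorname{tr}\big(\nabla^2f(\nabla\varphi)\,\nabla^2\varphi\big)\ge0,
$$

because both matrices are positive semidefinite. Convexity of $f$ and integration by parts give

$$
\int\big(f(\nabla\varphi)-f(\nabla\psi)\big)\rho
\le\int\langle F,\nabla u\rangle\rho
=-\int u\rho\operatorname{div}F-\int u\langle F,\nabla\rho\rangle
\le(m+1)\delta .
$$

Exchanging $\varphi$ and $\psi$ gives the other inequality.

In general, mollify all three functions. This preserves convexity and the Lipschitz constant of $f$. The mollified functions converge locally uniformly, and the gradients of the potentials converge boundedly almost everywhere on $\mathbb B$. The inequality therefore passes to the limit. □

**Proposition 2.2.** *Let $\mu$ be any probability measure supported in a Euclidean ball of radius $R$ in $\mathbb R^m$. For every $n\ge1$ there is a probability measure $\nu$ on at most $n$ points of $\operatorname{supp}\mu$ such that*

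$$
\Big|\int f\,d\mu-\int f\,d\nu\Big|\le16(m+1)R\,n^{-2/m}
$$

*for all convex $f:\mathbb R^m\to\mathbb R$ that are $1$-Lipschitz for $|\cdot|$.*

*Proof.* By translation and scaling, assume the ball is $\mathbb B$. If $n^{1/m}<2$, a point mass in the support has error at most $2$, which suffices. Assume $n^{1/m}\ge2$ and put $h=8n^{-1/m}$.

By the Brenier–McCann theorem [1, 15], there is a convex function $\varphi$, finite on the interior of $\mathbb B$, whose gradient maps $\rho\,dz$ to $\mu$. Let $E$ be the set of interior points at which $\nabla\varphi$ exists and belongs to $\operatorname{supp}\mu$. This set has full measure in $\mathbb B$. Denote the tangent plane at $z\in E$ by $\ell_z$. Replacing $\varphi$ by $\sup_{z\in E}\ell_z$ leaves it unchanged in the interior of $\mathbb B$ and makes it finite on $\mathbb R^m$.

We now use the net construction of Dudley [4] and Bronshtein and Ivanov [3]. The points $z+\nabla\varphi(z)$, $z\in E$, lie in $2\mathbb B$. Choose a maximal family of points $z_i\in E$ whose images are more than $h$ apart. Comparing volumes shows that it has at most $(1+4/h)^m\le n$ members. Set $\psi=\max_i\ell_{z_i}$.

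For $z\in E$, take $z_i$ whose image is within $h$ of that of $z$. Since $\langle p,q\rangle\le|p+q|^2/4$,

$$
\begin{aligned}
0\le\varphi(z)-\psi(z)
&\le[\varphi(z)-\ell_{z_i}(z)]+[\varphi(z_i)-\ell_z(z_i)]\\
&=\langle\nabla\varphi(z)-\nabla\varphi(z_i),z-z_i\rangle\le h^2/4 .
\end{aligned}
$$

By continuity, $0\le\varphi-\psi\le16n^{-2/m}$ on $\mathbb B$. The image $\nu$ of $\rho\,dz$ under $\nabla\psi$ is carried by the points $\nabla\varphi(z_i)$. Lemma 2.1 completes the proof. □

*Remark.* For $m=1$ this order also follows from piecewise linear approximation [18] of the integrated distribution function. For $m\ge5$ it can be obtained from empirical measures and Bronshtein's entropy bound [2]. The argument above covers all dimensions without logarithmic losses.

We need a version in terms of couplings. The duality formula of Gozlan, Roberto, Samson, and Tetali [6] states that, for compactly supported probability measures $\lambda,\lambda'$ on $\mathbb R^m$,

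$$
\inf_{Y\sim\lambda,\ Y'\sim\lambda'}\mathbb E\big|\mathbb E[Y'|Y]-Y\big|
=\sup_f\Big(\int f\,d\lambda-\int f\,d\lambda'\Big),\tag{2.1}
$$

where $f$ ranges over the convex functions that are $1$-Lipschitz for $|\cdot|$.

**Corollary 2.3.** *There is a constant $C_m$ such that, for every distribution $\mu$ on $B$ and every $n\ge1$, some distribution $\nu$ on at most $n$ points of $B$ has the following property. Each of the ordered pairs $(\mu,\nu)$ and $(\nu,\mu)$ has a coupling $(Y,Y')$ with*

$$
\mathbb E\big|\mathbb E[Y'|Y]-Y\big|\le C_mn^{-2/m},
\qquad \mathbb E|Y'-Y|^2\le C_mn^{-2/m}.\tag{2.2}
$$

*Proof.* Proposition 2.2 and (2.1) give couplings satisfying the first inequality. For these couplings,

$$
\mathbb E|Y'-Y|^2=\big(\mathbb E|Y'|^2-\mathbb E|Y|^2\big)-2\,\mathbb E\langle Y,\mathbb E[Y'|Y]-Y\rangle .
$$

On $B$, the function $|y|^2$ agrees with a convex $2\sqrt m$-Lipschitz function on $\mathbb R^m$. Thus Proposition 2.2 bounds the first term. The second is bounded using $|Y|\le\sqrt m$. Enlarging $C_m$ gives (2.2). □

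## 3. Bounding multistage problems

A tree made of barycenters can hide information that the original decision maker has. Its value may then be too large.

*Example 1.* Let $\xi_1$ and $U$ be independent and uniform on $[0,1]$, and put $\xi_2=(|2\xi_1-1|+U)/2$. Take $\mathcal R=\mathbb E$ and $Q=(x_1-\xi_2)^2$ with $x_1\in[0,1]$. Then $v(P)=\operatorname{Var}(U/2)=1/48$.

The rectangles $[0,1]\times[0,\frac12]$ and $[0,1]\times[\frac12,1]$ have probability $\frac12$ each, with barycenters $(\frac12,\frac13)$ and $(\frac12,\frac23)$. The first coordinates agree, so the correction in [13, Proposition 3.5] is zero. Yet the resulting tree has value $1/36>1/48$. The difficulty is that the average of $x_1$ over a rectangle depends on which of the two rectangles is used, and so it is not a nonanticipative decision.

### 3.1. Bounds based on nonanticipative simulation

**Definition 3.1.** Let $P=(K,\xi)$ and $P'=(K',\xi')$ be scenario models. A *simulation of $P'$ from $P$* is a realization of $K'$, with its prescribed law, in which each $K'_t$ is a Borel function of $(K^t,V)$, for some random vector $V$ independent of $K$. Its *bias* is

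$$
\mathbb E\big\|\mathbb E[\xi'|K]-\xi\big\| .
$$

The infimum of these biases is denoted by $b(P,P')$.

Thus a simulation is a causal coupling. Integrating out $V$ shows that

$$
\mathbb E[Z|K]=\mathbb E[Z|K^t]\quad\text{for every integrable function $Z$ of $(K^t,V)$}.\tag{3.1}
$$

Also, let $\xi$ and $\hat\xi$ be data adapted to the same information $K$. Using the same policy for both gives, for $L$-Lipschitz $Q$ and $\Lambda$-Lipschitz $\mathcal R$,

$$
v(K,\xi)\le v(K,\hat\xi)+\Lambda L\,\mathbb E\|\xi-\hat\xi\| .\tag{3.2}
$$

The next lemma is the transfer argument of [10, 11] in our setting.

**Lemma 3.2.** *In a simulation of $P'$ from $P$, put $\hat\xi=\mathbb E[\xi'|K]$. Then $v(K,\hat\xi)\le v(P')$ for every cost and risk functional. Consequently, $v_Q(P)\le v_Q(P')+b(P,P')$ for $Q\in\mathcal Q$.*

*Proof.* Let $x'$ be a policy for $P'$ such that $Z'=Q(x',\xi')$ is integrable. By (3.1), $\hat\xi$ is adapted to $K$ and $x=\mathbb E[x'|K]$ is a policy. The conditional Jensen inequality gives

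$$
Z:=Q(x,\hat\xi)\le\mathbb E[Z'|K].
$$

Hence $Z$ is integrable, and $\mathbb Eu(Z)\le\mathbb Eu(Z')$ for all nondecreasing convex $u$. Therefore $\mathcal R(Z)\le\mathcal R(Z')$. The last assertion follows from (3.2). □

### 3.2. Lower and upper trees

The lower tree will have the same nodes as a given approximating tree. The upper tree is obtained by moving just enough mass to the boundary of $B$ to remove the bias.

**Proposition 3.3.** *Let $P$ be a distribution on $\Xi$ and $\tilde P=(K,\eta)$ a tree with $N$ scenarios. Suppose that $P$ can be simulated from $\tilde P$ with bias $\beta_-$, and $\tilde P$ from $P$ with bias $\beta_+$. Then $P$ has a bracket of width $\beta_-+\beta_+$, whose lower tree has $N$ scenarios and whose upper tree has at most $3^{mT}N$.*

*Proof.* *Lower tree.* In the first simulation put $\underline\xi=\mathbb E[\xi|K]$ and $\underline P=(K,\underline\xi)$. Lemma 3.2 gives $v(\underline P)\le v(P)$. Moreover, $\mathbb E\|\underline\xi-\eta\|=\beta_-$.

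*Upper tree.* Work in the second simulation. For stage $t$ and coordinate $j$, let $c_{tj}=\mathbb E[\eta_{tj}|\xi]\in[0,1]$. By (3.1), this is a function of $\xi^t$. Using fresh independent uniform variables, define $\bar\xi_{tj}$ as follows.

- If $\xi_{tj}>c_{tj}$, set $\bar\xi_{tj}=1$ with probability $(\xi_{tj}-c_{tj})/(1-c_{tj})$.
- If $\xi_{tj}<c_{tj}$, set $\bar\xi_{tj}=0$ with probability $(c_{tj}-\xi_{tj})/c_{tj}$.
- In all remaining cases, set $\bar\xi_{tj}=\eta_{tj}$.

Given $\xi$, the difference $\bar\xi_{tj}-\eta_{tj}$ has constant sign and mean $\xi_{tj}-c_{tj}$. Consequently,

$$
\mathbb E[\bar\xi|\xi]=\xi,\qquad
\mathbb E\|\bar\xi-\eta\|=\sum_{t,j}\mathbb E|\xi_{tj}-c_{tj}|=\beta_+ .
$$

Let $\overline P$ have information $\bar K_t=(K_t,\bar\xi_t)$ and data $\bar\xi$. Since $\bar\xi_{tj}\in\{0,\eta_{tj},1\}$, it has at most $3^{mT}N$ scenarios. We have simulated it from $P$ without bias, so Lemma 3.2 gives $v(P)\le v(\overline P)$.

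*Width.* Every policy for $K$ is a policy for $\bar K$. Two applications of (3.2) give

$$
v(\overline P)\le v(\bar K,\eta)+\Lambda L\beta_+
\le v(K,\eta)+\Lambda L\beta_+
\le v(\underline P)+\Lambda L(\beta_-+\beta_+).\qquad\square
$$

*Remark (policies).* If $\bar x$ solves the upper problem, then $\mathbb E[\bar x|\xi]$ is a policy for (1.1) with objective at most $v(\overline P)$. Its suboptimality is therefore at most the gap.

*Remark (random constraints).* The Lipschitz property of $Q$ was used only through (3.2). That inequality also holds if there is a nonanticipative Borel adjustment $x'=x'(x,z,z')$, with $x'-x$ bounded, such that

$$
Q(x',z')\le Q(x,z)+L\|z-z'\| .\tag{3.3}
$$

All our brackets thus satisfy (1.3) under (3.3).

For example, take a convex Lipschitz objective and constraints $A_tx_{t-1}+W_tx_t\ge h_t(z_t)$, $t\ge1$, where the components of $h_t$ are convex and Lipschitz. Assume complete recourse, so that $W_tw_t\ge(1,\dots,1)^\top$ for some $w_t$. Then (3.3) holds, for some $L$, with $x_0'=x_0$ and

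$$
x_t'=x_t+\|A_t(x'_{t-1}-x_{t-1})-h_t(z_t')+h_t(z_t)\|\,w_t .
$$

### 3.3. From approximations to bounds

We now show that every good approximating tree admits the two simulations required in Proposition 3.3. We use the standard fact that a Borel kernel can be sampled by a Borel function of its argument and an independent uniform variable [7].

**Lemma 3.4.** *For every scenario model $P$ and every $\varepsilon>0$ there is a tree $\tilde P$ such that $P$ can be simulated from $\tilde P$ without bias and $b(P,\tilde P)\le\varepsilon$.*

*Proof.* Realize $P=(K,\xi)$ by $K_t=G_t(K^{t-1},U_t)$, with independent $U_t$ uniform on $[0,1)$. Put $I_t=\lfloor2^\ell U_t\rfloor$ and $\eta=\mathbb E[\xi|I]$. The vector $V=2^\ell U-I$ is independent of $I$. Thus $\tilde P=(I,\eta)$ is a tree by (3.1), and this realization simulates $P$ from it without bias.

The conditional law of $(K_t,U_t)$ given $(K^{t-1},U^{t-1})$ depends only on $K^{t-1}$. We therefore obtain the same joint law by first drawing $K$ and then drawing the $U_t$ independently from their conditional laws given $K^t$. This simulates $\tilde P$ from $P$ with bias at most $\mathbb E\|\eta-\xi\|$. By martingale convergence, this tends to zero as $\ell\to\infty$. □

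The following is a multistage form of (2.1), which in turn refines Strassen's theorem [20].

**Proposition 3.5.** *For any two scenario models,*

$$
b(P,P')=\sup_{Q\in\mathcal Q}\big(v_Q(P)-v_Q(P')\big).
$$

*Proof.* Lemma 3.2 gives "$\ge$". For the converse, write $P=(K,\xi)$. First let $P'$ be a tree with leaves $k$, probabilities $p_k$, and data paths $\eta(k)$.

Let $\mathbb X$ be the polytope of unit flows from the root to the leaves. Thus $x_0=1$, the vector $x_t\ge0$ is indexed by the nodes at depth $t$, and each nonterminal entry is the sum of the entries at its children. For a vector $\lambda$ indexed by the leaves, define $Q_\lambda\in\mathcal Q$ on $\mathbb X\times\Xi$ by

$$
Q_\lambda(x,z)=\Big\|\sum_kx_T(k)\eta(k)-z\Big\|+\langle\lambda,x_T-p\rangle .
$$

Under $P'$, the policy that indicates the current node has expected cost zero. Hence $v_{Q_\lambda}(P')\le0$.

An $\mathbb X$-valued policy for $P$ defines a nonanticipative random walk down the tree: move from $u$ to its child $u'$ with probability $x_t(u')/x_{t-1}(u)$. Given $K$, the walk ends at $k$ with probability $x_T(k)$. If $\mathbb Ex_T=p$, it is a simulation of $P'$ with bias $\mathbb E\|\sum_kx_T(k)\eta(k)-\xi\|$. If $\mathbb Ex_T\ne p$, then $\sup_\lambda\mathbb EQ_\lambda(x,\xi)=\infty$.

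These policies form a weakly compact convex subset of $L^2$. The function $\mathbb EQ_\lambda(x,\xi)$ is convex and weakly lower semicontinuous in $x$, and affine in $\lambda$. The minimax theorem [19] yields

$$
b(P,P')\le\inf_x\sup_\lambda\mathbb EQ_\lambda(x,\xi)
=\sup_\lambda v_{Q_\lambda}(P)
\le\sup_{Q\in\mathcal Q}\big(v_Q(P)-v_Q(P')\big).
$$

For general $P'$, let $P''$ be the tree that Lemma 3.4 provides for $P'$. Follow a simulation of $P''$ from $P$ by the unbiased simulation of $P'$ from $P''$, using independent randomization. The composition has the same bias as its first step. Therefore

$$
b(P,P')\le b(P,P'')=\sup_Q\big(v_Q(P)-v_Q(P'')\big)
\le\sup_Q\big(v_Q(P)-v_Q(P')\big)+\varepsilon,
$$

where the last step uses $b(P',P'')\le\varepsilon$ and Lemma 3.2. Let $\varepsilon\to0$. □

*Proof of Theorem 1.3(i).* The lower tree of a bracket has error at most the width, so $e_N\le g_N$. By Proposition 3.5, every tree $\tilde P$ satisfies

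$$
\operatorname{err}(P,\tilde P)=\max\{b(P,\tilde P),b(\tilde P,P)\}.
$$

Proposition 3.3 now gives $g_{3^{mT}N}\le2e_N$. Lemma 3.4 gives $e_N\to0$, and hence $g_N\to0$. □

## 4. The rate at which the gap closes

We first describe processes covered by Definition 1.2.

*Example 2.* (a) Suppose $W_1(P_t(\cdot|a),P_t(\cdot|b))\le H|a-b|$ for all $t,a,b$. Choose optimal couplings measurably [21, Corollary 5.22] and take $J_t=0$. This shows $P\in\mathcal P_1(H)$.

(b) Let $\xi_t=G_t(\xi^{t-1},U_t)$, where the $G_t$ are Borel and $B$-valued and the $U_t$ are independent with arbitrary laws. Suppose that, for every $u$, the derivative of $G_t(\cdot,u)$ is bounded by $H$ and is $(s-1)$-Hölder with constant $H$. Take

$$
Y=G_t(a,U_t),\qquad Y'=G_t(b,U_t),\qquad J_t(a,Y)=\mathbb E[D_aG_t(a,U_t)|Y].
$$

Taylor's formula gives $P\in\mathcal P_s(H)$. No regularity in $u$ is needed.

(c) If $P$ has a positive $C^2$ density on the closed cube $\Xi$, its successive coordinatewise conditional quantile functions are $C^2$ by the implicit function theorem. By (b), $P\in\mathcal P_2(H)$ for some $H$.

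**Proposition 4.1.** *Let $P\in\mathcal P_s(H)$ and let $n_1,\dots,n_T$ be positive integers. There is a tree $\tilde P$, branching at most $n_t$ ways at stage $t$, such that each of $P$ and $\tilde P$ can be simulated from the other with bias at most*

$$
C(m,T,H)\Big(\sum_{t<T}n_t^{-s/m}+n_T^{-2/m}\Big).
$$

*Proof.* Construct a process $\eta$ recursively. At a node with history $b$, let the law of $\eta_t$ be the measure $\nu_t(\cdot|b)$ that Corollary 2.3 provides for $P_t(\cdot|b)$ and $n_t$. Let $\tilde P$ be this tree, with information $\eta$. Fix the two couplings of that corollary at each of its finitely many nodes. For $t=1$, let $\Gamma_1$ be the identity kernel and omit the terms involving $J_1$.

We build two simulations, using fresh independent uniform variables for each draw. In both, $\zeta$ denotes the given process, $\Delta$ is the simulated process minus the given one, and $\mathcal H_t=\sigma(\xi^t,\eta^t,Y^t)$.

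*Simulating $\xi$ from $\eta$.* Given $\eta^t$, draw $Y_t$ using the coupling from $\nu_t(\cdot|\eta^{t-1})$ to $P_t(\cdot|\eta^{t-1})$. Then draw $\xi_t$ from $\Gamma_t(\cdot|\eta^{t-1},\xi^{t-1},Y_t)$. With $M_t=J_t(\eta^{t-1},Y_t)$,

$$
\Delta_t=[Y_t-\eta_t]+[\xi_t-Y_t-M_t\Delta^{t-1}]+M_t\Delta^{t-1}.\tag{4.1}
$$

*Simulating $\eta$ from $\xi$.* Draw $Y_t$ from $\Gamma_t(\cdot|\xi^{t-1},\eta^{t-1},\xi_t)$. Then draw $\eta_t$, given $Y_t$, using the coupling from $P_t(\cdot|\eta^{t-1})$ to $\nu_t(\cdot|\eta^{t-1})$. With $M_t=J_t(\xi^{t-1},\xi_t)$,

$$
\Delta_t=[\eta_t-Y_t]+[Y_t-\xi_t-M_t\Delta^{t-1}]+M_t\Delta^{t-1}.\tag{4.2}
$$

In either construction, the earlier draws are functions of $\zeta^{t-1}$ and independent randomization. So the law of $\zeta_t$ given $\mathcal H_{t-1}$ is its own transition law. It follows that, given $\mathcal H_{t-1}$, the triple $(\eta_t,Y_t,\xi_t)$ is a Markov chain with marginals

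$$
\nu_t(\cdot|\eta^{t-1}),\qquad P_t(\cdot|\eta^{t-1}),\qquad P_t(\cdot|\xi^{t-1}),
$$

and with the chosen couplings between neighbors. In particular, the simulated process has the required law.

Put

$$
\sigma_t=(\mathbb E|\Delta^t|^s)^{1/s},\qquad
\beta_t=\mathbb E\big|\mathbb E[\Delta^t|\zeta]\big|,\qquad \sigma_0=\beta_0=0.
$$

By (1.4), the second inequality in (2.2), and $s\le2$,

$$
\sigma_t\le(1+H)\sigma_{t-1}+C_m^{1/2}n_t^{-1/m}.\tag{4.3}
$$

To bound $\beta_t$, we estimate in $L^1$ the conditional expectations given $\zeta$ of the three terms in (4.1) and (4.2). By (3.1), we may condition on $\zeta^t$ instead. Conditioning on a larger $\sigma$-field can only increase the norm.

- For the first term, condition on $(\mathcal H_{t-1},\eta_t)$ in (4.1), and on $(\mathcal H_{t-1},\xi_t,Y_t)$ in (4.2). By (2.2), the norm is at most $C_mn_t^{-2/m}$.
- For the second term, condition on $(\mathcal H_{t-1},\eta_t,Y_t)$ in (4.1), and on $(\mathcal H_{t-1},\xi_t)$ in (4.2). By (1.5), the norm is at most $H\sigma_{t-1}^s$.
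- Given $\zeta$, the matrix $M_t$ depends at most on the randomization at stage $t$, while $\Delta^{t-1}$ depends only on earlier randomization. Hence $\mathbb E[M_t\Delta^{t-1}|\zeta]=\mathbb E[M_t|\zeta]\,\mathbb E[\Delta^{t-1}|\zeta]$, whose norm is at most $H\beta_{t-1}$.

We obtain

$$
\beta_t\le(1+H)\beta_{t-1}+H\sigma_{t-1}^s+C_mn_t^{-2/m}.\tag{4.4}
$$

Iterating (4.3) gives $\sigma_{t-1}^s\le C\sum_{j<t}n_j^{-s/m}$. Now iterate (4.4), using $n_t^{-2/m}\le n_t^{-s/m}$ for $t<T$. The bias is at most $\sqrt{mT}\,\beta_T$, which proves the claim. □

*Proof of Theorem 1.3(ii).* Put $\varepsilon=((2\cdot3^m)^T/N)^r\le1$. Choose $n_t=\lceil\varepsilon^{-m/s}\rceil$ for $t<T$ and $n_T=\lceil\varepsilon^{-m/2}\rceil$. Propositions 4.1 and 3.3 give a bracket of width at most $C\varepsilon$, with at most $3^{mT}2^T\varepsilon^{-1/r}=N$ scenarios in each tree. □

## 5. Optimality of the rate

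We use the elementary volume bound of quantization theory. If a measure $\mu$ on $\mathbb R^k$ is not singular, then for every finite nonempty set $A$,

$$
\int\operatorname{dist}(z,A)^2\,d\mu(z)\ge c_\mu(\#A)^{-2/k},\qquad c_\mu>0.\tag{5.1}
$$

Indeed, $\mu$ dominates a nonzero measure with bounded density. For small $c'$, the balls of radius $c'(\#A)^{-1/k}$ around $A$ carry at most half of its mass.

### 5.1. Nonsingular distributions

Let $A$ be the set of data paths of a tree $\tilde P$ with at most $N$ scenarios. The functions

$$
f_1(z)=\tfrac12|z|^2,\qquad
f_2(z)=\max_{a\in A}\big(\langle z,a\rangle-\tfrac12|a|^2\big)=f_1(z)-\tfrac12\operatorname{dist}(z,A)^2
$$

belong to $\mathcal Q$ as costs without decisions. They agree on $A$, so

$$
2\operatorname{err}(P,\tilde P)\ge\tfrac12\int\operatorname{dist}(z,A)^2\,dP(z).
$$

With (5.1), this proves the first assertion of Theorem 1.3(iii). The uniform distribution belongs to every $\mathcal P_s(H)$. This proves the second assertion when $s=2$ or $T=1$, since then $r=2/(mT)$.

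### 5.2. Kernels of lower smoothness

Let $T\ge2$. We construct a process for which an accurate tree needs many nodes at depth $T-1$, each with many children. In this subsection, constants depend only on $m,T,s,H$.

**Step 1: the process.** Put $k=m(T-1)$. For a large integer $\ell$, let

$$
M=\ell^k,\qquad n=\lceil8\ln M\rceil,\qquad\sigma=c_0\ell^{-s},
$$

where $c_0>0$ is fixed below. Note that $n^2\sigma\to0$ as $\ell\to\infty$. On $[-1,1]^n$ we use the distance $D(x,w)=\|x-w\|/n$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ vertices of this cube. The greedy Gilbert–Varshamov construction therefore gives $\omega^1,\dots,\omega^M\in\{-1,1\}^n$ with mutual $D$-distances greater than $1/2$.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$, compactly supported in $(0,1)^k$ and equal to one on a set of volume at least $1/2$. Divide $[0,1]^k$ into $M$ cubes of side $1/\ell$, with lower corners $a_j$, and put

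$$
w(a)=\sum_{j=1}^M\chi(\ell(a-a_j))\,\omega^j\in[-1,1]^n .
$$

Choose points $y_i$, unit vectors $\theta_i$, $i=1,\dots,n$, and a set $B_0\subset B$ as follows.

- If $m\ge2$, let $o$ be the center of $B$. Take the $\theta_i$ equally spaced on a unit circle centered at the origin, put $y_i=o+\theta_i/4$, and let $B_0$ be the ball of radius $1/8$ around $o$.
- If $m=1$, take $\theta_i=1$, $y_i=\frac12+\frac i{4n}$, and $B_0=[0,\frac14]$.

For $w\in[-1,1]^n$ define

$$
\mu_w=\frac12\operatorname{Unif}(B_0)+\frac1{2n}\sum_{i=1}^n\delta_{y_i+\sigma w_i\theta_i}.
$$

Under $P$, let $\xi^{T-1}$ be uniform on $[0,1]^k$, and let $\xi_T$ have conditional law $\mu_{w(\xi^{T-1})}$.

The first and second derivatives of $\sigma w_i(\cdot)$ are bounded by $Cc_0\ell^{1-s}$ and $Cc_0\ell^{2-s}$. Its gradient is therefore bounded and $(s-1)$-Hölder, with constants at most $2Cc_0$. For small $c_0$, Example 2(b) gives $P\in\mathcal P_s(H)$.

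Put

$$
\tau=\begin{cases}\sigma/4&\text{if }m\ge2,\\ \sigma/(4n)&\text{if }m=1,\end{cases}
\qquad\varepsilon=\tau/100 .
$$

For large $\ell$ we have $\sigma^2\le\varepsilon$. Suppose that a tree $\tilde P$ satisfies $\operatorname{err}(P,\tilde P)\le\varepsilon$. For each of its nodes $u$ at depth $T-1$, let $\pi_u$ be the probability of $u$ and $\nu_u$ the conditional law of the last data vector.

All costs below depend only on $x=x_{T-1}$ and $y=z_T$. Their values are obtained by minimizing the conditional expected cost at depth $T-1$ and then averaging.

**Step 2: most nodes have many children.** Choose $\lambda=\sum_{j=1}^qp_j\delta_{b_j}$ on $B$ with $W_2(\lambda,\mu_0)\le\sigma$, where $W_2$ is the quadratic Wasserstein distance. Consider the following costs in $\mathcal Q$:

$$
Q_1(y)=\tfrac12|y|^2,\qquad
Q_2(x,y)=\max_j(\langle y,b_j\rangle-x_j)+\sum_jp_jx_j,\quad x\in[0,m]^q .
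$$

For every distribution $\nu$ on $B$, Kantorovich duality gives

$$
\int Q_1\,d\nu-\min_x\int Q_2(x,\cdot)\,d\nu
=\tfrac12W_2^2(\nu,\lambda)-\tfrac12\int|y|^2d\lambda .
$$

The restriction to $[0,m]^q$ does not affect the minimum. Indeed, we may add a common constant to make $\min_jx_j=0$. Since $0\le\langle y,b_j\rangle\le m$, truncating the $x_j$ at $m$ then leaves the maximum in $Q_2$ unchanged and does not increase the sum.

Since $W_2(\mu_w,\lambda)\le2\sigma$ for every $w$, comparison of these two costs under $P$ and $\tilde P$ yields $\sum_u\pi_uW_2^2(\nu_u,\lambda)\le4\sigma^2+4\varepsilon$. Hence

$$
\sum_u\pi_uW_2^2(\nu_u,\mu_0)\le10\sigma^2+8\varepsilon\le18\varepsilon .
$$

Call $u$ *good* if $W_2^2(\nu_u,\mu_0)\le18\tau$. The other nodes have total probability at most $1/100$. By (5.1), applied to the uniform part of $\mu_0$, each good node has at least $c\tau^{-m/2}\ge c\sigma^{-m/2}$ children.

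**Step 3: there are many good nodes.** For $x\in[-1,1]^n$ set

$$
F(x,y)=
\begin{cases}
\max_i\big(\langle y-y_i,\theta_i\rangle-\sigma x_i\big)_+&\text{if }m\ge2,\\[1mm]
\frac1n\sum_i(y-y_i-\sigma x_i)_+&\text{if }m=1 .
\end{cases}
$$

This function is jointly convex and $1$-Lipschitz in $y$. For large $\ell$ it vanishes on $B_0$.

Consider the atom $y=y_j+\sigma w_j\theta_j$. If $m\ge2$ and $i\ne j$, the expression inside the positive part is at most $2\sigma-(1-\cos(2\pi/n))/4<0$. If $m=1$, it is positive for $i<j$ and negative for $i>j$, because $2\sigma<1/(4n)$. In both cases the term $i=j$ equals $\sigma(w_j-x_j)_+$. Using $a_+=(|a|+a)/2$, we get

$$
\int F(x,\cdot)\,d\mu_w=\tau D(x,w)+\text{an affine function of }(x,w).
$$

Subtracting a linear function of $x$ from $F$ gives a cost $Q_3\in\mathcal Q$ with

$$
\int Q_3(x,\cdot)\,d\mu_w=\tau D(x,w)+\kappa(w)\tag{5.2}
$$

for some affine $\kappa$. In particular, $v_{Q_3}(P)=\mathbb E\kappa(w(\xi^{T-1}))$.

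Let $x^u$ be optimal decisions for $Q_3$ on the tree, and let $S$ be the convex hull of the $x^u$ with $u$ good. Define $Q_4=Q_3+\tau D(x,S)$, which belongs to $\mathcal Q$. Using the same decisions and $D\le2$ gives

$$
v_{Q_4}(\tilde P)\le v_{Q_3}(\tilde P)+2\tau/100=v_{Q_3}(\tilde P)+2\varepsilon .
$$

By (5.2) and the triangle inequality,

$$
v_{Q_4}(P)\ge v_{Q_3}(P)+\tau\,\mathbb ED(w(\xi^{T-1}),S).
$$

Since $\operatorname{err}(P,\tilde P)\le\varepsilon$, it follows that $\mathbb ED(w(\xi^{T-1}),S)\le4\varepsilon/\tau=0.04$.

Each $\omega^j$ occurs as the value of $w(\xi^{T-1})$ with probability at least $1/(2M)$. The average of $D(\omega^j,S)$ over $j$ is thus at most $0.08$. So at least $M/2$ indices satisfy $D(\omega^j,S)<1/4$.

On the cube, $D(\omega^j,x)=1-\langle\omega^j,x\rangle/n$ is affine in $x$. Its minimum over $S$ is therefore attained at some $x^u$ with $u$ good. No $x^u$ is within $1/4$ of two different $\omega^j$. Hence there are at least $M/2$ good nodes.

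**Step 4: counting scenarios.** By Steps 2 and 3, the tree has at least

$$
c\,\ell^k\sigma^{-m/2}\ge c_1\ell^{k+sm/2}=c_1\ell^{s/r}
$$

scenarios. Given a large $N$, choose the least $\ell$ with $c_1\ell^{s/r}>N$. Then $e_N(P)\ge\tau/100$, while $\sigma\ge cN^{-r}$ and $n\le C\ln N$. This completes the proof of Theorem 1.3(iii). □

## 6. Case study: the production problem of Maggioni and Pflug

After rescaling, the demand in [13, section 6] has $m=1$, $T=2$, and

$$
\xi_1\sim\operatorname{Beta}(2,2),\qquad
\xi_2|\xi_1\sim\operatorname{Beta}(2,\gamma(\xi_1)),\qquad
\gamma(a)=\frac{1.4-0.8a}{0.3+0.4a}\in\Big[\frac67,\frac{14}3\Big].
$$

Its density is unbounded, but Example 2(b) still applies. The survival function of $\operatorname{Beta}(2,\gamma)$ is $(1-y)^\gamma(1+\gamma y)$. By implicit differentiation, each quantile $y(\gamma)$ satisfies

$$
y'=Z(\gamma,y):=\frac{(1-y)\,[(1+\gamma y)\ln(1-y)+y]}{\gamma(\gamma+1)\,y}.
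$$

The function $Z$ extends smoothly to $y=0$. As $y\to1$, both $Z$ and $\partial_\gamma Z$ are $O((1-y)|\ln(1-y)|)$, and $\partial_yZ=O(|\ln(1-y)|)$. Thus $y'$ and $y''=\partial_\gamma Z+Z\partial_yZ$ are bounded uniformly in the quantile level. Hence $P\in\mathcal P_2(H)$ for some $H$, and Theorem 1.3 shows that $g_N(P)$ has exact order $1/N$.

The production model has a linear objective and balance equations

$$
v_t^+-v_t^-=v_{t-1}^++x_{t-1}-\xi_t,\qquad v_t^\pm\ge0,
$$

where $v_t^+$ is stock and $v_t^-$ is external procurement. When demand changes, keep production fixed and restore these equations successively by increasing either $v_t^+$ or $v_t^-$. This adjustment satisfies (3.3). For $AV@R_\alpha$ with $0\le\alpha<1$, our trees therefore give

$$
v(\underline P)\le v(P)\le v(\overline P)\le v(\underline P)+\frac{C}{(1-\alpha)N},\qquad N\ge36 .
$$

The first-order estimates discussed in the introduction give order $N^{-1/2}$ for these values of $m$ and $T$.

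## 7. Conclusions

Every scenario process on a cube admits finite lower and upper trees that are valid for all jointly convex programs of the form (1.1). Requiring these inequalities loses only a factor $2$ in worst-case accuracy and a factor $3^{mT}$ in size, compared with the best cost-independent approximation. On $\mathcal P_s(H)$, the smallest guaranteed width has exponent $r=(m(T-1)/s+m/2)^{-1}$, even for nonsmooth Lipschitz costs and singular conditional laws. For $m=1$, $T\ge2$, and $s<2$, a factor $\ln N$ remains between our upper and lower estimates.
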